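\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\pena}{\mathrm{pena}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of the Best-of-Both-Worlds Bound for\\ Episodic MDPs with Aggregate Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
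We consider episodic Markov decision processes (MDPs) with unknown transitions in which only the total loss of each episode is revealed.
Ito, Jamieson, Luo, Maiti and Tsuchiya gave an algorithm for this problem whose regret is $\tilde O(\sqrt T)$ for adversarial losses and polylogarithmic in $T$ for stochastic ones.
We give a short, self-contained proof of their theorem for the same algorithm.
All transition errors are handled by one change-of-measure inequality for trajectories, which charges them to the steps where the learner departs from the comparator.
Both regimes then follow from one regret bound, and the only outside result needed is Bernstein's inequality.
The proof also lowers the horizon dependence of the gap-dependent bound from quartic to linear.
\end{abstract}

\section{Introduction}
This paper concerns online learning in episodic MDPs under \emph{aggregate bandit feedback} \citep{efroni,cohen}, where the learner sees its trajectory and a single number whose mean is the loss of the whole trajectory.
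A \emph{best-of-both-worlds} (BOBW) algorithm must have $\tilde O(\sqrt T)$ regret over $T$ episodes when the losses are adversarial and polylogarithmic regret when they are stochastic, without being told which case holds.
The main theorem of \citet[Theorem~3]{ito} establishes this guarantee when the transitions are unknown.

The difficult step is to show that the error from estimating the transitions is small whenever the regret is small.
\citet{ito} follow the route of \citet{jin21}.
They analyze the two regimes separately.
In the stochastic regime they split the error into four sums, reduce the regret to six self-bounding quantities, and apply a separate lemma to each.
Much of this work is imported from Appendices B--D of \citet{jin21} and rests on a second-order expansion of differences of occupancy measures.
We know of no other proof of the theorem.

\subsection{Contribution}
We replace this analysis by two observations.
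\begin{enumerate}
\item A Bernstein confidence interval is a relative error of at most $1/L$, where $L$ is the horizon, plus a small additive error.
Relative errors multiply along a trajectory.
Up to an additive term, every plausible trajectory law is therefore at most $1+2R$ times the true one, for a \emph{single} random variable $R\in[0,1]$ (Lemma~\ref{lem:com}).
\item The estimator targets an advantage function, which averages to zero under the learner's policy for \emph{every} transition function.
As a result, the true regret of an episode exceeds the estimated regret by at most $O(\E[NR])$ and an additive term, where $N$ counts the learner's departures from the comparator (Lemma~\ref{lem:bias}).
\end{enumerate}
The usual analysis of follow-the-regularized-leader (FTRL) and the Cauchy--Schwarz inequality then give one bound (Theorem~\ref{thm:main}) that covers both regimes (Corollary~\ref{cor:bobw}).
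No expansion of occupancy measures is needed, and neither is any bound on the estimator when the confidence set fails.

Table~\ref{tab} compares the guarantees.
Each of our coefficients is at most the original one, so Corollary~\ref{cor:bobw} contains Theorem~3 of \citet{ito}.
We do not revisit their separate results on known transitions and shortest paths.
Appendix~\ref{app:related} credits the earlier ideas that we use.

\begin{table}[t]
\caption{Two analyses of the same algorithm, with $\lambda=\ln(|S||A|T^4)$.
In the self-bounding regime both give $O(U+\sqrt{UC}+V)$, where $U=\sum_{s\ne s_L,\,a\ne\pi^*(s)}\alpha_1/\Delta(s,a)+\alpha_2/\Delta_{\min}$.
In the adversarial regime both give $\tilde O(L|S|\sqrt{|A|T}+|S||A|\sqrt{LT}+V)$.}
\label{tab}
\centering
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}\toprule
 & \citet{ito} & \textbf{This paper}\\\midrule
$\alpha_1$ & $L^4|S|\lambda+|S||A|\lambda^2$ & $|S||A|\lambda^2$\\
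$\alpha_2$ & $(L^4|S|^2+L^3|S|^2|A|)\lambda+L|S|^2|A|\lambda^2$ & $L|S|^2|A|\lambda^2$\\
$V$ & $L^2|S|^3|A|^2\lambda^2$ & $L|S|^3|A|^2\lambda^2$\\\bottomrule
\end{tabular}
\end{table}

\section{Problem setup}
\subsection{Episodic Markov decision process}
The finite state space $S$ is partitioned into nonempty layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, so $L<|S|$.
The action set $A$ is finite.
A \emph{pair} is an element of $(S\setminus\{s_L\})\times A$.
A transition function assigns to each pair in $S_k\times A$ a distribution on $S_{k+1}$.
The true one, $P$, is unknown.

In episode $t=1,\dots,T$, the learner chooses a policy $\pi_t$ and the environment chooses a nonnegative loss $\ell_t$ on pairs, whose sum along any possible trajectory is at most $1$.
A trajectory $(s_0,a_0,\dots,s_L)$ is drawn from $\pi_t$ and $P$.
The learner observes it together with a number $c_t\in[0,1]$ of conditional mean $\sum_{k<L}\ell_t(s_k,a_k)$.
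We set $\ell_t$ to zero at states that no policy reaches under $P$.
This affects neither feedback nor regret, and it ensures that the loss collected from any state onward lies in $[0,1]$.
In particular, the value functions $V_t^\pi(s)$ and $Q_t^\pi(s,a)$ of a policy $\pi$ under $P$ and $\ell_t$ lie in $[0,1]$.

Let $q^{P',\pi}(s)$ and $q^{P',\pi}(s,a)=q^{P',\pi}(s)\pi(a|s)$ be the visit probabilities under a transition function $P'$ and a policy $\pi$.
These occupancy measures form a polytope $\cQ^{P'}$ as $\pi$ varies.
With $q_t=q^{P,\pi_t}$, the regret is
\[
\Reg_T(\pi)=\E\sum_{t=1}^T\big(V_t^{\pi_t}(s_0)-V_t^{\pi}(s_0)\big)=\E\sum_{t=1}^T\inner{\ell_t,q_t-q^{P,\pi}},
\qquad \Reg_T=\max_\pi\Reg_T(\pi).
\]
We write $\E_t$ for expectation given everything determined before the trajectory of episode $t$, including $\ell_t$.
We write $\E_t^{P'}$ when that trajectory is drawn from $\pi_t$ and $P'$ instead.
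The indicators that it visits $s$ and $(s,a)$ are $\ind(s)$ and $\ind(s,a)$.
Throughout, $T\ge2$, $\delta=T^{-3}$, $\iota=|S||A|T/\delta$ and $\lambda=\ln\iota$.
The notation $X\lesssim Y$ means $X\le cY$ for an absolute constant $c$.

\subsection{Regime of environments}
In the \emph{adversarial regime}, $\ell_t$ may depend on the past and on $\pi_t$.
For a deterministic policy $\pi^*$, define
\[
\cD=\{(s,a):s\ne s_L,\ a\ne\pi^*(s)\},\qquad
n(s,a)=\E\sum_{t=1}^Tq_t(s,a),\qquad n_\cD=\sum_{(s,a)\in\cD}n(s,a).
\]
The \emph{self-bounding regime} with gaps $\Delta:\cD\to(0,1]$ and constant $C\ge0$ requires
\begin{equation}\label{eq:sb}
\Reg_T(\pi^*)\ge\sum_{(s,a)\in\cD}\Delta(s,a)\,n(s,a)-C.
\end{equation}
It includes i.i.d.\ losses with a unique optimal action at each state, and their corrupted versions \citep{zimmert,jinluo}.
Let $\Delta_{\min}=\min_\cD\Delta$.

\section{Core idea: charging transition errors to deviations}
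\subsection{Review of the estimator of \citet{ito}}
Episodes are grouped into epochs.
Let $m_t(s,a)$ be the number of visits to $(s,a)$ before the epoch containing $t$.
Let $\bar P_t(\cdot|s,a)$ be the empirical distribution of the successors seen at those visits, or any distribution on the next layer if there were none.
An epoch ends with the first episode in which the total count of some pair reaches $\max\{1,2m_t(s,a)\}$.
The confidence widths and bonuses are
\begin{equation}\label{eq:width}
\begin{aligned}
B_t(s,a,y)&=\min\bigg\{1,\ 2\sqrt{\frac{\bar P_t(y|s,a)\lambda}{m_t(s,a)}}+\frac{\kappa\lambda}{m_t(s,a)}\bigg\},\\
b_t(s,a)&=\min\Big\{2,\ \sum_yB_t(s,a,y)\Big\}.
\end{aligned}
\end{equation}
Here $y$ ranges over the layer after $s$, the width is $1$ if $m_t(s,a)=0$, and $\kappa\in[14/3,14]$ is a constant (see Remark~\ref{rem}).
Let $\cP_t$ be the set of transition functions $P'$ with $|P'-\bar P_t|\le B_t$ entrywise.
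Call episode $t$ \emph{good} if $P\in\cP_t$.
This property is constant over an epoch and is determined at its start.
The next lemma collects the standard facts about this construction.

\begin{lemma}\label{lem:std}
Let $z_t(s,a)=64\lambda/\max\{1,m_t(s,a)\}$.
\begin{enumerate}
\item[(a)] With probability at least $1-2|S|\delta$, all episodes are good.
\item[(b)] In a good episode, $2B_t(s,a,y)\le\sqrt{P(y|s,a)z_t(s,a)}+z_t(s,a)$ and $b_t(s,a)^2\le4|S_{k+1}|z_t(s,a)$ for $s\in S_k$.
\item[(c)] There are $O(|S||A|\lambda)$ epochs, and $\E\sum_tq_t(s,a)z_t(s,a)\lesssim\lambda^2$ for every pair.
\end{enumerate}
\end{lemma}

The algorithm's policies give positive probability to every action.
Let $\hq_t=q^{\bar P_t,\pi_t}$ and $u_t(s)=\max_{P'\in\cP_t}q^{P',\pi_t}(s)$, which is positive because the widths are.
Then $\hq_t(s)\le u_t(s)$ always, and $q_t(s)\le u_t(s)$ in good episodes.
The loss estimator is $\hl_t=\ell_t^u-b_t$, where
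\begin{equation}\label{eq:est}
\ell_t^u(s,a)=\frac{c_t}{u_t(s)}\bigg(\frac{\ind(s,a)}{\pi_t(a|s)}-\ind(s)\bigg)
+\frac{(1-\pi_t(a|s))\,\ind(s)}{u_t(s)}-\big(1-\pi_t(a|s)\big).
\end{equation}
As \citet{ito} showed, it underestimates the advantage $\bar\ell_t(s,a)=Q_t^{\pi_t}(s,a)-V_t^{\pi_t}(s)$ on average and has a small second moment.

\begin{lemma}\label{lem:est}
In a good episode, $|\E_t\ell^u_t|\le1$ entrywise, and with $g_t=\bar\ell_t-\E_t\ell_t^u$,
\[
0\le g_t(s,a)\le2\Big(1-\frac{q_t(s)}{u_t(s)}\Big)\big(1-\pi_t(a|s)\big),
\qquad
\E_t[\ell_t^u(s,a)^2]\le\frac{9(1-\pi_t(a|s))}{u_t(s)\pi_t(a|s)}.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:aux}.

\subsection{A change of measure for trajectories}
Fix an episode and omit its index where no confusion can arise.
Define
\[
r(s,a,y)=\min\Big\{1/L,\ \sqrt{z(s,a)/P(y|s,a)}\Big\},
\]
with $r=1/L$ when $P(y|s,a)=0$.
For each triple, either $\sqrt{Pz}=rP$, or $P\le L^2z$ and so $\sqrt{Pz}\le Lz$.
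In a good episode, Lemma~\ref{lem:std}(b) therefore splits the width into a relative and an additive part:
\begin{equation}\label{eq:split}
2B(s,a,y)\le r(s,a,y)\,P(y|s,a)+2Lz(s,a).
\end{equation}
We accumulate the two parts along the trajectory by setting, for $0\le k<L$,
\[
r_k=r(s_k,a_k,s_{k+1}),\qquad R=\sum_kr_k\le1,\qquad
\zeta_k=|S_{k+1}|\,\E_t[z(s_k,a_k)],\qquad \xi=L\sum_k\zeta_k.
\]
Since $r^2P\le z$, we have $\E_t[r_k^2]\le\zeta_k$.
Lemma~\ref{lem:std}(c) gives $\E\sum_t\zeta_{t,k}\lesssim|S_k||S_{k+1}||A|\lambda^2$.
Using $\sum_k\sqrt{|S_k||S_{k+1}|}\le|S|$, and the triangle inequality in $L^2$ for the first bound, we obtain
\begin{equation}\label{eq:budget}
\E\sum_{t=1}^TR_t^2\lesssim|S|^2|A|\lambda^2,
\qquad
\E\sum_{t=1}^T\xi_t\lesssim L|S|^2|A|\lambda^2.
\end{equation}

\begin{lemma}\label{lem:com}
In a good episode, for every $P'\in\cP_t$ and every $[0,1]$-valued function $f$ of the trajectory,
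\[
\E_t^{P'}[f]\le\E_t[(1+2R)f]+6\xi\le3\,\E_t[f]+6\xi.
\]
\end{lemma}
\begin{proof}
We exchange $P'$ for $P$ one layer at a time.
Let $M_j=\prod_{k<j}(1+r_k)\le e^R\le1+2R\le3$.
Let $F_j$ be the mean of $M_jf$ when $s_1,\dots,s_j$ are drawn using $P$ and the later states using $P'$.
Thus $F_0=\E_t^{P'}[f]$ and $F_L\le\E_t[(1+2R)f]$.

Given $(s_0,a_0,\dots,s_j,a_j)$, let $h(y)\in[0,1]$ be the mean of $f$ when $s_{j+1}=y$ and the trajectory continues under $P'$.
Since $P'\le P+2B$, inequality \eqref{eq:split} gives
\begin{align*}
F_j&=\E_t\Big[M_j\sum_yP'(y|s_j,a_j)h(y)\Big]\\
&\le\E_t\Big[M_j\sum_y\big(1+r(s_j,a_j,y)\big)P(y|s_j,a_j)h(y)\Big]+6L\zeta_j
=F_{j+1}+6L\zeta_j.
\end{align*}
Sum over $j<L$.
\end{proof}
Note that $R$ does not depend on $P'$.
This matters because the maximum defining $u_t(s)$ may be attained by a different $P'$ for each $s$.

\subsection{Bias of the estimated regret}
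Fix a deterministic policy $\pi^*$ and let $\hq_t^*=q^{\bar P_t,\pi^*}$.
Call step $k$ of a trajectory a \emph{deviation} if $a_k\ne\pi^*(s_k)$.
Let $N\le L$ be the number of deviations, so that $\E\sum_tN_t=n_\cD$.
Let $J_k$ indicate that at least one of the steps $0,\dots,k$ is a deviation.

We use two elementary facts.
First, a prefix $(s_0,a_0,\dots,s_k,a_k)$ without deviations is at least as likely under $\pi^*$ as under $\pi_t$.
Hence, writing $x_+=\max\{x,0\}$,
\begin{equation}\label{eq:overlap}
\big(\hq_t(s,a)-\hq_t^*(s,a)\big)_+\le\E_t^{\bar P_t}[\ind(s,a)J_k]\qquad(s\in S_k).
\end{equation}
Second, $1-\pi_t(\pi^*(s)|s)=\sum_{a\ne\pi^*(s)}\pi_t(a|s)$, and so
\begin{equation}\label{eq:gini}
\sum_a\pi_t(a|s)^\gamma\big(1-\pi_t(a|s)\big)\le2\sum_{a\ne\pi^*(s)}\pi_t(a|s)^\gamma\qquad(0<\gamma\le1).
\end{equation}

\begin{lemma}\label{lem:bias}
In a good episode,
\[
V_t^{\pi_t}(s_0)-V_t^{\pi^*}(s_0)-\E_t\inner{\hl_t,\hq_t-\hq_t^*}\le11\,\E_t[NR]+60|S|\xi.
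\]
\end{lemma}
\begin{proof}
Let $W=V_t^{\pi_t}-V_t^{\pi^*}$ and $d(s,a)=\sum_y(P-\bar P)(y|s,a)W(y)$.
Since $|W|\le1$, we have $|d|\le b$.
For $a=\pi^*(s)$, the Bellman equations give
\[
W(s)=-\bar\ell(s,a)+\sum_yP(y|s,a)W(y)=(d-\bar\ell)(s,a)+\sum_y\bar P(y|s,a)W(y).
\]
Unrolling yields $W(s_0)=\inner{d-\bar\ell,\hq^*}$.
Also $\inner{\bar\ell,\hq}=0$, because $\sum_a\pi_t(a|s)\bar\ell(s,a)=0$ at every state.
As $\E_t\hl=\bar\ell-g-b$, the quantity to be bounded equals
\[
\inner{g,\hq-\hq^*}+\inner{b-d,\hq-\hq^*}+\inner{d,\hq}.
\]
By $g\ge0$, $0\le b-d\le2b$ and \eqref{eq:overlap}, this is at most
\begin{equation}\label{eq:two}
\inner{g,\hq}+\sum_k\E_t^{\bar P}[f_k],
\qquad\text{where } f_k=2b(s_k,a_k)J_k+|d(s_k,a_k)|\in[0,6].
\end{equation}

For the first term, Lemma~\ref{lem:est}, $\hq(s)\le u(s)$ and \eqref{eq:gini} give
\[
\inner{g,\hq}\le4\sum_{s\ne s_L}\big(u(s)-q_t(s)\big)\sum_{a\ne\pi^*(s)}\pi_t(a|s)\le8\,\E_t[NR]+24|S|\xi.
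\]
The last step applies Lemma~\ref{lem:com}, for each $s$, to a $P'$ attaining $u(s)$ and to $f=\sum_{a\ne\pi^*(s)}\ind(s,a)$.
These functions sum to $N$.

For the second term, run $\pi_t$ and $\pi^*$ from a state $y$ under $P$, coupled so that they agree until the first deviation.
Their losses differ by at most $1$, and only if a deviation occurs.
Thus $|W(y)|$ is at most the expected number of deviations from $y$ onward, and
\[
J_k+|W(s_{k+1})|\le\E_t[N\mid s_0,a_0,\dots,s_{k+1}].
\]
Since $f_k\le\sum_y2B(s_k,a_k,y)(J_k+|W(y)|)$, inequality \eqref{eq:split} now gives
\[
\E_t[f_k]\le\E_t\big[r_k\big(J_k+|W(s_{k+1})|\big)\big]+4L\zeta_k\le\E_t[r_kN]+4L\zeta_k.
\]
Applying Lemma~\ref{lem:com} to each $f_k/6$, we get $\sum_k\E_t^{\bar P}[f_k]\le3\,\E_t[NR]+(12+36L)\xi$.
Substitute both bounds into \eqref{eq:two} and use $L+1\le|S|$.
\end{proof}

\section{Algorithm and regret bounds}
Algorithm~1 of \citet{ito} restarts FTRL in each epoch.
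If the epoch containing $t$ began at episode $t_0$, it computes
\begin{equation}\label{eq:ftrl}
\begin{gathered}
\hq_t=\argmin_{q\in\cQ^{\bar P_t}}\bigg\{\sum_{\tau=t_0}^{t-1}\inner{\hl_\tau,q}+\phi_t(q)\bigg\},\\
\phi_t(q)=-\frac1{\eta_t}\sum_{s,a}\sqrt{q(s,a)}-\beta\sum_{s,a}\ln q(s,a),
\end{gathered}
\end{equation}
with $\eta_t=(t-t_0+1)^{-1/2}$ and $\beta=1024L$.
It then plays $\pi_t(a|s)\propto\hq_t(s,a)$, so that $\hq_t=q^{\bar P_t,\pi_t}$ as above.

\begin{remark}[Conventions]\label{rem}
\citet{ito} specify the confidence sets of \citet{jin20,jin21}, for which $\kappa=14/3$, and their proof uses lemmas about those sets.
Their displayed width has the constant $14$ and a radical extending over both summands.
We read the extended radical as a misprint and allow either constant.
Also, a state that is unreachable under $\bar P_t$ has zero mass throughout $\cQ^{\bar P_t}$.
Such states are left out of $\phi_t$, which would otherwise be infinite, and $\pi_t$ is uniform there, as in \citet{jin21}.
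\end{remark}

\begin{theorem}\label{thm:main}
Let $V_0=L|S|^3|A|^2\lambda^2$.
In any environment and for every deterministic policy $\pi^*$, the algorithm satisfies
\[
\Reg_T(\pi^*)\lesssim\lambda\sqrt{|S||A|}\sum_{(s,a)\in\cD}\sqrt{n(s,a)}+\lambda|S|\sqrt{L|A|\,n_\cD}+V_0.
\]
\end{theorem}

\begin{corollary}\label{cor:bobw}
In the adversarial regime,
\[
\Reg_T\lesssim\lambda L|S|\sqrt{|A|T}+\lambda|S||A|\sqrt{LT}+V_0.
\]
If \eqref{eq:sb} holds, then also $\Reg_T(\pi^*)\lesssim U_0+\sqrt{U_0C}+V_0$, where
\[
U_0=\sum_{(s,a)\in\cD}\frac{|S||A|\lambda^2}{\Delta(s,a)}+\frac{L|S|^2|A|\lambda^2}{\Delta_{\min}}.
\]
\end{corollary}
Given Lemma~\ref{lem:bias}, it remains to bound the regret of FTRL and sum over episodes.
This is done in Appendix~\ref{app:analysis}.

\section{Conclusion}
Comparing whole trajectories reduces the transition analysis of this BOBW algorithm to the single term $\E[NR]$.
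Lemma~\ref{lem:com} uses only the form of the confidence set, so it is available for other algorithms built on upper occupancy bounds.
The factor $|S||A|$ in front of each $1/\Delta(s,a)$ comes from restarting FTRL in every epoch, and our argument does not remove it.

\begin{thebibliography}{99}
\small
\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband, and R.~Munos.
Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.

\bibitem[Cohen et~al.(2021)]{cohen}
A.~Cohen, H.~Kaplan, T.~Koren, and Y.~Mansour.
Online Markov decision processes with aggregate bandit feedback. \emph{COLT}, 2021.

\bibitem[Dann et~al.(2023)]{dann}
C.~Dann, C.-Y. Wei, and J.~Zimmert.
Best of both worlds policy optimization. \emph{ICML}, 2023.

\bibitem[Efroni et~al.(2021)]{efroni}
Y.~Efroni, N.~Merlis, and S.~Mannor.
Reinforcement learning with trajectory feedback. \emph{AAAI}, 2021.

\bibitem[Ito et~al.(2025)]{ito}
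S.~Ito, K.~Jamieson, H.~Luo, A.~Maiti, and T.~Tsuchiya.
Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. \emph{NeurIPS}, 2025. arXiv:2510.17103.

\bibitem[Jin et~al.(2020)]{jin20}
C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu.
Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.

\bibitem[Jin and Luo(2020)]{jinluo}
T.~Jin and H.~Luo.
Simultaneously learning stochastic and adversarial episodic MDPs with known transition. \emph{NeurIPS}, 2020.

\bibitem[Jin et~al.(2021)]{jin21}
T.~Jin, L.~Huang, and H.~Luo.
The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. \emph{NeurIPS}, 2021.

\bibitem[Jin et~al.(2023)]{jin23}
T.~Jin, J.~Liu, C.~Rouyer, W.~Chang, C.-Y. Wei, and H.~Luo.
No-regret online reinforcement learning with adversarial losses and transitions. \emph{NeurIPS}, 2023.

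\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lee et~al.(2020)]{lee}
C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang.
Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.

\bibitem[Li et~al.(2026)]{li}
M.~Li, T.~Tsuchiya, and K.~Yamanishi.
Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.

\bibitem[Maiti et~al.(2025)]{maiti}
A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina.
Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

\bibitem[Qiao et~al.(2022)]{qiao}
D.~Qiao, M.~Yin, M.~Min, and Y.-X. Wang.
Sample-efficient reinforcement learning with $\log\log(T)$ switching cost. \emph{ICML}, 2022.

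\bibitem[Wei and Luo(2018)]{wei}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

\bibitem[Zhang(2026)]{zhang}
M.~Zhang.
B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

\bibitem[Zimmert and Seldin(2021)]{zimmert}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22(28):1--49, 2021.
\end{thebibliography}

\appendix

\section{Additional related work}\label{app:related}
\paragraph{Transition errors.}
Upper occupancy bounds and their analysis by a second-order expansion are due to \citet[Lemma~4]{jin20}.
Weighted refinements appear in \citet{lee} and \citet{dann}.
Lemma~\ref{lem:com} takes the place of these results.
Its closest relative is the comparison in \citet[Appendix~E]{qiao}, where transition functions that agree within a factor $1\pm1/L$, once rare triples are sent to an absorbing state, give visit probabilities within a constant factor.
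We keep the random factor $1+2R$ in place of a constant, which makes the comparison accurate enough for the leading term.
The device $(1+1/L)^L\le e$ is familiar from \citet{azar}.
\citet{zhang} also uses advantage functions to reduce the learner's occupancy error, in the adversarial regime with per-step feedback.

\paragraph{FTRL and BOBW algorithms.}
The algorithm, the estimator and the substance of Lemma~\ref{lem:est} belong to \citet{ito}, who build on \citet{maiti} and \citet{jin21}.
Retaining the comparator's bonus so that it cancels the learner's, as Lemma~\ref{lem:bias} does, is an idea of \citet{jin21}.
Lemma~\ref{lem:ftrl} below follows the standard stability--penalty analysis \citep[Chapter~28]{ls}, as applied to this regularizer by \citet{jin21} and \citet{ito}.
The self-bounding argument comes from \citet{wei} and \citet{zimmert}.
Other BOBW results for unknown transitions \citep{jin23,dann,li} assume that individual losses are observed.

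\section{Auxiliary lemmas}\label{app:aux}
We use Bernstein's inequality in the following form.
If $\bar p$ is the mean of $m$ independent Bernoulli$(p)$ variables and $x=\lambda/m$, then $|\bar p-p|\le\sqrt{2px}+2x/3$ with probability at least $1-2e^{-\lambda}$.

\begin{proof}[Proof of Lemma~\ref{lem:std}]
(a) We may draw the successors of each pair in advance as an i.i.d.\ sequence.
By a union bound, Bernstein's inequality holds for all $p=P(y|s,a)$ and all $1\le m\le T$, except with probability $2|S|^2|A|Te^{-\lambda}=2|S|\delta$.
On this event, $\epsilon=|\bar p-p|$ satisfies
\[
\epsilon\le\sqrt{2(\bar p+\epsilon)x}+2x/3\le\sqrt{2\bar px}+\epsilon/4+8x/3.
\]
Hence $\epsilon\le\min\{1,2\sqrt{\bar px}+4x\}$, which is at most the width in \eqref{eq:width}.

(b) The first claim is clear if $m_t(s,a)=0$.
Otherwise $\bar p\le p+B$ gives
\[
B\le2\sqrt{(p+B)x}+14x\le2\sqrt{px}+B/2+16x,
\]
so $2B\le8\sqrt{px}+64x=\sqrt{pz}+z$.
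Summing over $y$ and putting $w=|S_{k+1}|z$, we get $b\le\min\{2,(\sqrt w+w)/2\}\le2\sqrt w$.

(c) The count of a pair at least doubles between consecutive times that it ends an epoch, so it ends at most $1+\log_2T$ epochs.
If the $j$th visit to $(s,a)$ occurs in episode $t$, then $j\le2\max\{1,m_t(s,a)\}$ by the epoch rule.
The sum of $z_t(s,a)$ over the episodes that visit $(s,a)$ is therefore at most $\sum_{j\le T}128\lambda/j\lesssim\lambda^2$.
Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $p=\pi_t(a|s)$, $\rho=q_t(s)/u_t(s)\in[0,1]$ and $X=\ind(s,a)/p-\ind(s)$.
Given a visit to $s$, the loss collected before $s$ is independent of the action at $s$.
It therefore cancels in $\E_t[c_tX]$, leaving $\E_t[c_tX]=q_t(s)\bar\ell_t(s,a)$.
By \eqref{eq:est},
\[
\E_t\ell_t^u(s,a)=\rho\,\bar\ell_t(s,a)-(1-\rho)(1-p),
\qquad g_t(s,a)=(1-\rho)\big(\bar\ell_t(s,a)+1-p\big).
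\]
The claims about the mean follow, since $\bar\ell_t(s,a)=\sum_{a'\ne a}\pi_t(a'|s)\big(Q_t^{\pi_t}(s,a)-Q_t^{\pi_t}(s,a')\big)$ has absolute value at most $1-p$.
Finally, $\E_t[X^2]=q_t(s)(1-p)/p$.
So each of the three terms in \eqref{eq:est} has second moment at most $(1-p)/(u_t(s)p)$, and their sum has at most nine times that.
\end{proof}

\section{Regret analysis}\label{app:analysis}
\subsection{Analysis of FTRL}
Let $\Gamma_t=\sum_{s,a}\sqrt{(\hq_t(s,a)-\hq_t^*(s,a))_+}$.
Since $\hq_t^*$ vanishes on $\cD$, the summand for $(s,a)\in\cD$ is $\sqrt{\hq_t(s,a)}$.

\begin{lemma}\label{lem:ftrl}
With $b_t^2$ denoting the entrywise square,
\[
\E\sum_{t\ \mathrm{good}}\inner{\hl_t,\hq_t-\hq_t^*}\lesssim\E\sum_{t\ \mathrm{good}}\big(\eta_t\Gamma_t+\inner{b_t^2,\hq_t}\big)+L|S|^2|A|^2\lambda^2.
\]
\end{lemma}
\begin{proof}
Fix a good epoch, number its episodes from $1$, and discard the coordinates that are unreachable under $\bar P$.
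Let $\tilde q=(1-1/T)\hq^*+\hq_1/T$ and $\phi_0=0$.
With $D_t$ the Bregman divergence of $\phi_t$, define
\begin{align*}
\stab_t&=\sup_{q>0}\big\{\inner{\hl_t,\hq_t-q}-D_t(q,\hq_t)\big\},\\
\pena_t&=(\phi_t-\phi_{t-1})(\tilde q)-(\phi_t-\phi_{t-1})(\hq_t).
\end{align*}
Let $\Phi_t(q)=\sum_{\tau\le t}\inner{\hl_\tau,q}+\phi_t(q)$ on $\cQ^{\bar P}$.
First-order optimality of $\hq_t$ in \eqref{eq:ftrl} gives
\[
\min\Phi_t\ge\min\Phi_{t-1}+(\phi_t-\phi_{t-1})(\hq_t)+\inner{\hl_t,\hq_t}-\stab_t.
\]
Summing over the epoch and bounding the last minimum by the value at $\tilde q$, we obtain
\begin{equation}\label{eq:sp}
\sum_t\inner{\hl_t,\hq_t-\hq^*}\le\sum_t\big(\stab_t+\pena_t+\inner{\hl_t,\tilde q-\hq^*}\big).
\end{equation}
Since $|\E_t\hl_t|\le3$ entrywise, the last summand has conditional mean at most $6L/T$.

\emph{Stability.}
Consider one coordinate, with $x=\hq_t(s,a)$, $l=\hl_t(s,a)$ and $\varphi(v)=-\sqrt v/\eta_t-\beta\ln v$.
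By \eqref{eq:est}, $l\ge-1/u_t(s)-3$, so $xl\ge-4\ge-\beta/2$.
For $v\ge2x$, the derivative of $v\mapsto l(x-v)-D_\varphi(v,x)$ is thus at most $-l-\beta/(2x)\le0$.
On $(0,2x]$ we have $\varphi''\ge(2x)^{-3/2}/(4\eta_t)$.
The supremum over $v$ is therefore at most $2\eta_t(2x)^{3/2}l^2$.
By Lemma~\ref{lem:est}, $\hq_t(s)\le u_t(s)$ and \eqref{eq:gini},
\[
\E_t[\stab_t]\lesssim\eta_t\sum_{s,a}\sqrt{\hq_t(s,a)}\,\big(1-\pi_t(a|s)\big)+\inner{b_t^2,\hq_t}\le2\eta_t\Gamma_t+\inner{b_t^2,\hq_t}.
\]

\emph{Penalty.}
We have $\sqrt t-\sqrt{t-1}\le\eta_t$ and, entrywise,
\[
\sqrt{\hq_t}-\sqrt{\tilde q}\le\sqrt{\hq_t}-(1-1/T)\sqrt{\hq^*}\le\sqrt{(\hq_t-\hq^*)_+}+1/T.
\]
So the square-root part of $\pena_t$ is at most $\eta_t\Gamma_t+|S||A|/T$.
The logarithmic part appears only for $t=1$, where it is at most $\beta|S||A|\ln T$ because $\tilde q\ge\hq_1/T$.

Now sum \eqref{eq:sp} over the $O(|S||A|\lambda)$ good epochs and take expectations.
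Whether an episode is good, its learning rate, and its vectors $\hq^*$ and $\tilde q$ are all determined before its trajectory is drawn.
Each summand may therefore be replaced by its conditional mean.
\end{proof}

\subsection{Proof of the regret bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a good episode.
Apply the Cauchy--Schwarz inequality and \eqref{eq:overlap} to the at most $|S|$ pairs outside $\cD$.
Then apply Lemma~\ref{lem:com} to $\ind(s,a)$ and to $J_k\le N$.
This gives
\begin{align*}
\Gamma_t&\le\sum_{(s,a)\in\cD}\sqrt{\hq_t(s,a)}+\sqrt{|S|\sum_k\E_t^{\bar P_t}[J_k]}\\
&\lesssim\sum_{(s,a)\in\cD}\sqrt{q_t(s,a)}+\sqrt{L|S|\,\E_t[N_t]}+|S||A|\sqrt{\xi_t}.
\end{align*}
Lemma~\ref{lem:com} applied to $b_t(s_k,a_k)^2/4$, together with Lemma~\ref{lem:std}(b), gives
\[
\inner{b_t^2,\hq_t}\lesssim\sum_k(\zeta_{t,k}+\xi_t)\le|S|\xi_t.
\]
By Lemma~\ref{lem:std}(a), the episodes that are not good contribute at most $2|S|\delta T\le|S|$ to the regret.
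Hence Lemmas~\ref{lem:bias} and~\ref{lem:ftrl} yield
\begin{align*}
\Reg_T(\pi^*)\lesssim V_0+\E\sum_{t=1}^T\Big[&\eta_t\sum_{(s,a)\in\cD}\sqrt{q_t(s,a)}+\eta_t\sqrt{L|S|\,\E_t[N_t]}+N_tR_t\\
&+\eta_t|S||A|\sqrt{\xi_t}+|S|\xi_t\Big].
\end{align*}
Each epoch contributes at most $1+\ln T$ to $\sum_t\eta_t^2$, so $\sum_t\eta_t^2\lesssim|S||A|\lambda^2$.
Also $\E\sum_tN_t^2\le Ln_\cD$.
By \eqref{eq:budget} and the Cauchy--Schwarz inequality for $\E\sum_t$, the five sums are at most constant multiples of
\begin{gather*}
\lambda\sqrt{|S||A|}\sum_{(s,a)\in\cD}\sqrt{n(s,a)},\qquad
\lambda|S|\sqrt{L|A|n_\cD},\qquad
\lambda|S|\sqrt{L|A|n_\cD},\\
\sqrt L\,|S|^{5/2}|A|^2\lambda^2,\qquad
L|S|^3|A|\lambda^2,
\end{gather*}
respectively.
The last two are at most $V_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bobw}]
The maximum of $\Reg_T(\pi)$ is attained by an optimal policy for the fixed loss $\E\sum_t\ell_t$, which can be taken deterministic.
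For that policy, $n_\cD\le LT$ and $\sum_\cD\sqrt{n(s,a)}\le\sqrt{|S||A|LT}$.
Theorem~\ref{thm:main} gives the first claim.

Under \eqref{eq:sb}, let $Z=\sum_\cD\Delta(s,a)n(s,a)\le\Reg_T(\pi^*)+C$.
Then $n_\cD\le Z/\Delta_{\min}$ and $\sum_\cD\sqrt{n(s,a)}\le\sqrt{Z\sum_\cD1/\Delta(s,a)}$.
We may assume $\Reg_T(\pi^*)\ge0$.
For an absolute constant $c$, Theorem~\ref{thm:main} gives
\[
\Reg_T(\pi^*)\le c\sqrt{U_0Z}+cV_0\le\tfrac12\Reg_T(\pi^*)+\tfrac12c^2U_0+c\sqrt{U_0C}+cV_0.
\]
Rearranging proves the second claim.
\end{proof}

\end{document}
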